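# A SHORT PROOF OF THE GEOMETRY-BASED COMPLEXITY BOUND FOR CONVEX OPTIMIZATION WITH A REFERENCE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem

$$G_P:\qquad \text{minimize}\ \ c^Tx\quad \text{s.t.}\quad Ax=b,\ \ x\in P,$$

where $P$ is a closed convex set in a finite-dimensional normed space, some feasible point is interior to $P$, and the $\epsilon$-optimal solutions form a nonempty bounded set. Given an interior point of $P$ and self-concordant barriers for $P$ and the unit ball, Freund (2004) bounded the work of a two-phase barrier method in terms of two geometric measures taken from a reference point. We give a short proof of his theorem, for the same algorithms and with the same bound for each phase, starting from the same general results on the barrier method. One inclusion in a cone shows that the output of phase I attains the first measure up to a factor linear in the barrier parameters. One contraction toward an optimal solution then handles phase II.

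**AMS Subject Classification:** 90C25, 90C51, 90C60

**Keywords:** Convex Optimization, Complexity, Barrier Method, Analytic Center

## 1 Introduction, Background, and Main Result

Let $X$ be a finite-dimensional vector space with a norm $\|\cdot\|$, let $P\subset X$ be closed and convex, and let

$$G_P:\qquad z^*:=\inf\{c^Tx\mid Ax=b,\ x\in P\}.$$

A feasible point $x$ is *$\epsilon$-optimal* if $c^Tx\le z^*+\epsilon$, where $\epsilon>0$. We are given self-concordant barriers $F_P$ for $P$ and $F_B$ for the unit ball, with parameters $\vartheta_P,\vartheta_B\ge1$.

**Assumption A:** Some $x\in\operatorname{int}P$ satisfies $Ax=b$.

When $P$ is a cone, Renegar [9] bounded the cost of solving $G_P$ by the barrier method in terms of a condition number of the data $(A,b,c)$. Freund [3] treated general $P$ and replaced the condition number by geometric measures. His algorithm FEAS finds a feasible point, and his algorithm OPT continues from there to an $\epsilon$-optimal one.

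Most of the analysis in [3] concerns the passage from the first algorithm to the second. A six-part lemma describes the output of FEAS, and four further lemmas show that this output is a good starting point for OPT. Here each of these two tasks takes a few lines.

### 1.1 Reference Point and Geometry Measures

The input includes an arbitrary *reference point* $x^r\in X$ and a point $x^0\in\operatorname{int}P$. For $x\in\operatorname{int}P$ put

$$\rho(x):=\min\{\operatorname{dist}(x,\partial P),1\},\qquad \gamma(x):=\frac{\max\{\|x-x^r\|,1\}}{\rho(x)}\ \ge 1. \tag{1}$$

The two measures of [3] are

$$g:=\min\{\gamma(x)\mid Ax=b,\ x\in\operatorname{int}P\},\qquad D_\epsilon:=\sup\{\|x-x^r\|\mid x\text{ is }\epsilon\text{-optimal}\}. \tag{2}$$

The minimum is attained because $\gamma$ has compact sublevel sets. We set $D_\epsilon:=\infty$ if $z^*=-\infty$. The size of the objective is measured by

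$$\tilde s:=\max\{c^Tv\mid Av=0,\ \|v\|\le1\}. \tag{3}$$

### 1.2 Main Result

Theorems 3.1 and 4.1 below establish the theorems with the same numbers in [3]. Together they give Freund's main result.

**Main Theorem (Freund [3]).** *If Assumption A holds and $D_\epsilon<\infty$, then FEAS followed by OPT finds an $\epsilon$-optimal solution of $G_P$ within*

$$O\left(\sqrt{\vartheta_P+\vartheta_B}\,\ln\left(\vartheta_P+\vartheta_B+\frac1{\rho(x^0)}+\|x^0-x^r\|+g+D_\epsilon+\max\Big\{\frac{\tilde s}{\epsilon},1\Big\}\right)\right) \tag{4}$$

*Newton iterations.*

### 1.3 Comments and Discussion

#### 1.3.1 The Simplification

Only one number passes from phase I to phase II in our proof, namely $\gamma(\bar x)$, where $\bar x$ is the output of FEAS.

In homogeneous coordinates, $\bar x$ is an approximate analytic center. A moderate multiple of it therefore dominates every normalized feasible point in the order defined by the cone over $P$. Applied to the minimizer in (2), this gives

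$$\gamma(\bar x)\le(3\vartheta+2)\,g,$$

where $\vartheta=O(\vartheta_P+\vartheta_B)$ is the parameter of the phase-I barrier. This inequality replaces Lemma 3.1 of [3], whose stated estimates give $\gamma(\bar x)=O(\vartheta^3g^2)$.

In phase II, we shrink the whole search region toward an optimal solution until it fits inside the $\epsilon$-optimal set. This bounds the region directly. No interior $\epsilon$-optimal point has to be constructed, and Lemmas 4.2–4.4 of [3] are not needed.

#### 1.3.2 Relation to Earlier Work

The algorithms and the measures are Freund's. Like [3], we take as given the barrier calculus of Nesterov and Nemirovskii [8] and Renegar's general iteration bounds, stated in Section 2. Everything specific to $G_P$ is proved here.

We know of no proof of (4) other than the one in [3]. Freund and Vera [5] study a related measure in the separation oracle model. The infeasible-start methods of Karimi and Tunçel [6] and Nesterov [7] use conjugate barriers and are analyzed through other quantities.

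## 2 Summary of the Barrier Method

Let $S$ be a compact convex set and let $F$ be a $\vartheta$-self-concordant barrier on $\operatorname{relint}S$, with $\vartheta\ge1$. In particular, the restriction $\phi$ of $F$ to any line satisfies

$$|\phi'''|\le2(\phi'')^{3/2},\qquad(\phi')^2\le\vartheta\phi''.$$

Write $\|h\|_w:=(h^T\nabla^2F(w)h)^{1/2}$ for $h$ parallel to $S$. The *Dikin inclusion* [8, Theorem 2.1.1] states that $w+h\in S$ whenever $\|h\|_w\le1$.

The symmetry of $S$ about $w$ is

$$\operatorname{sym}(w,S):=\sup\{\beta\ge0\mid w-\beta(y-w)\in S\text{ for all }y\in S\}.$$

Suppose that $S$ lies in an affine space, and that in this space $S$ contains the ball of radius $r$ about $w$ and is contained in the ball of radius $r'$ about $w$. Then the definition gives

$$\operatorname{sym}(w,S)\ge r/r'. \tag{5}$$

Let $\ell$ be a linear objective with $\ell(S)=[z^l,z^u]$, put $R:=z^u-z^l$, and let $w^0\in\operatorname{relint}S$ be the starting point. We use two results of Renegar [9], in the form recorded in Section 2 of [3].

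- *In **optimization mode**, the barrier method finds $w\in S$ with $\ell(w)\le z^l+\epsilon$ within*

$$O\left(\sqrt\vartheta\,\ln\Big(\vartheta+\frac1{\operatorname{sym}(w^0,S)}+\frac R\epsilon\Big)\right) \tag{6}$$

 *Newton iterations.*

- *In **equation-solving mode**, given $\delta\in(z^l,z^u)$, it finds a point $\hat w\in\operatorname{relint}S$ of the slice $T:=\{w\in S\mid \ell(w)=\delta\}$ within*

$$O\left(\sqrt\vartheta\,\ln\Big(\vartheta+\frac1{\operatorname{sym}(w^0,S)}+\frac R{\min\{z^u-\delta,\ \delta-z^l\}}\Big)\right) \tag{7}$$

 *Newton iterations. This point is an approximate analytic center of $T$:*

$$|\nabla F(\hat w)^T(w-\hat w)|\le\tfrac16\|w-\hat w\|_{\hat w}\quad\text{for all }w\in T. \tag{8}$$

Condition (8) is the stopping test on the Newton decrement of $F$ along $T$. In [3] the tolerance is $1/12$, which is more than we need.

When applying (6) and (7), we use the fact that the logarithm of a fixed polynomial in $a_1,\dots,a_k\ge0$ is $O(\ln\sum a_i)$ if $\sum a_i\ge2$.

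The following lemma is a version of a standard estimate; see [8, Proposition 2.3.2] and [10, Section 2.3]. We include the usual argument.

**Lemma 2.1.** *If $w\in\operatorname{relint}S$, $w+h\in S$ and $\nabla F(w)^Th\ge-\frac16\|h\|_w$, then $\|h\|_w\le3\vartheta+1$.*

**Proof:** We may assume $r:=\|h\|_w>1$. Let $\phi(s):=F(w+sh/r)$ for $0\le s<r$. Since $\phi''(0)=1$ and $(\phi'')^{-1/2}$ is 1-Lipschitz, we have $\phi''(s)\ge(1+s)^{-2}$. Hence $\phi'(1)\ge-\frac16+\frac12=\frac13$. On $[1,r)$ we then have $\phi'>0$ and $(-1/\phi')'\ge1/\vartheta$. Integration gives $(r-1)/\vartheta\le1/\phi'(1)\le3$. ∎

We need two consequences. First, if $w\in T$, then $\|w-\hat w\|_{\hat w}\le3\vartheta+1$ by (8), so the Dikin inclusion yields

$$\hat w-\frac{w-\hat w}{3\vartheta+1}\in T. \tag{9}$$

Second, let $H:=\nabla^2F_B(0)$ and $\|v\|_H:=(v^THv)^{1/2}$. Then

$$\|v\|\le\|v\|_H\le(3\vartheta_B+1)\|v\|\quad\text{for all }v\in X. \tag{10}$$

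The left inequality is the Dikin inclusion. For the right one, let $\|v\|=1$ and apply Lemma 2.1 at $w=0$ with the choice of $h=\pm v$ for which $\nabla F_B(0)^Th\ge0$.

## 3 Complexity of Finding a Feasible Point

The measures and the algorithms are invariant under translation, so **in Sections 3 and 4 we take $x^r=0$.** Give $X\times\mathbb R$ the norm $\|(z,\theta)\|:=\max\{\|z\|,|\theta|\}$. Then $\gamma(x)=\|(x,1)\|/\rho(x)$. Let

$$K:=\operatorname{cl}\{\theta(x,1)\mid x\in P,\ \theta>0\},\qquad e:=(x^0,1).$$

The set $K$ is a closed convex cone on which $\theta\ge0$. For $\theta>0$, we have $(z,\theta)\in K$ if and only if $z/\theta\in P$. The slice of $K$ at $\theta=0$ is the recession cone of $P$ [11, Theorem 8.2].

With $u=(z,\theta)$, Freund's phase-I problem [3, (18)] reads

$$P_1:\qquad t^*:=\max\ t\quad\text{s.t.}\quad Az=\theta b,\quad u-te\in K,\quad\|z\|\le1,\quad\theta\le1,\quad t\ge-2. \tag{11}$$

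Its feasible region $S_1$ is compact, because the constraints force $-2\le t\le\theta\le1$. By the barrier calculus, in particular [8, Proposition 5.1.4], the function

$$F(u,t):=F_B(z)-\ln(1-\theta)-\ln(t+2)+400\left[F_P\Big(\frac{z-tx^0}{\theta-t}\Big)-2\vartheta_P\ln(\theta-t)\right] \tag{12}$$

is a self-concordant barrier for the last four constraints of (11), with parameter

$$\vartheta:=2+\vartheta_B+800\vartheta_P.$$

We use its restriction to the subspace $Az=\theta b$.

**Algorithm FEAS** [3]. Run the barrier method on $P_1$ in equation-solving mode, with barrier (12), target $t=0$, and starting point $w^0:=(u,t)=(0,-1)$. From its output $\hat w=(\hat u,0)$, where $\hat u=(\hat z,\hat\theta)$, return $\bar x:=\hat z/\hat\theta$.

The proofs of the next two statements appear at the end of the section. Both assume Assumption A.

**Proposition 3.1.** *The point $w^0$ lies in $\operatorname{relint}S_1$, and*

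$$\operatorname{sym}(w^0,S_1)\ge\frac1{12\,\gamma(x^0)},\qquad t^*\ge\frac1{3g^2\gamma(x^0)}.$$

**Lemma 3.1.** *The output of FEAS satisfies $\hat\theta>0$, $A\bar x=b$, $\bar x\in\operatorname{int}P$, and*

$$\gamma(\bar x)\le(3\vartheta+2)\,g.$$

Apply (7) with $\ell=t$ and $\delta=0$. Here $-2\le z^l\le-1$ and $0<z^u=t^*\le1$, so the argument of the logarithm is at most

$$\vartheta+12\gamma(x^0)+9g^2\gamma(x^0).$$

Since $\gamma(x^0)\le(1+\|x^0-x^r\|)/\rho(x^0)$, we obtain:

**Theorem 3.1.** *If Assumption A holds, FEAS returns a feasible point of $G_P$ within*

$$O\left(\sqrt{\vartheta_P+\vartheta_B}\,\ln\Big(\vartheta_P+\vartheta_B+\frac1{\rho(x^0)}+\|x^0-x^r\|+g\Big)\right)$$

*Newton iterations.* ∎

For the two remaining proofs, let $\breve x$ attain the minimum in (2), and put

$$M:=\|(\breve x,1)\|=g\,\rho(\breve x)\le g,\qquad\breve u:=(\breve x,1)/M.$$

Then $\|\breve u\|=1$ and $(\breve u,0)\in S_1$.

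**Proof of Proposition 3.1:** Both bounds follow from one observation:

$$\text{if }x\in\operatorname{int}P,\text{ then }K\text{ contains the ball of radius }\tfrac1{3\gamma(x)}\text{ about }(x,1). \tag{13}$$

Indeed, if $\|(v,s)\|\le1/(3\gamma(x))$, then $1+s\ge\frac23$ and

$$\Big\|\frac{x+v}{1+s}-x\Big\|=\frac{\|v-sx\|}{1+s}\le\frac32\cdot\frac{1+\|x\|}{3\gamma(x)}\le\rho(x).$$

Measure pairs $(u,t)$ by $\max\{\|u\|,|t|\}$. The set $S_1$ lies within distance 2 of $w^0$. If $(u,t)$ is within distance $1/(6\gamma(x^0))$ of $w^0$, then $t\le-\frac12$, and (13) gives

$$u-te=|t|\,(e+u/|t|)\in K.$$

The last three constraints of (11) also hold at such a point. Thus $w^0\in\operatorname{relint}S_1$, and (5) gives the first bound.

By (13) and scaling, $K$ contains the ball of radius $1/(3gM)\ge1/(3g^2)$ about $\breve u$. Since $\|e\|\le\gamma(x^0)$, the point $(\breve u,t)$ is feasible for $t=1/(3g^2\gamma(x^0))$. This is the second bound. ∎

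**Proof of Lemma 3.1:** Put $k:=3\vartheta+2$. Every $(u,0)\in S_1$ has $u\in K$, so (9) with $w=(\breve u,0)$ gives

$$k\hat u-\breve u\in K. \tag{14}$$

The last coordinate of (14) shows that $kM\hat\theta\ge1$. In particular $\hat\theta>0$, and $A\bar x=b$.

If $\|v\|\le\rho(\breve x)$, then $(\breve x+v,1)/M\in K$. Adding this vector to (14) gives

$$(k\hat z+v/M,\ k\hat\theta)\in K,\qquad\text{that is,}\qquad \bar x+\frac v{kM\hat\theta}\in P.$$

So $P$ contains the ball about $\bar x$ of radius $\rho(\breve x)/(kM\hat\theta)=1/(kg\hat\theta)$. This radius is at most 1, hence $\rho(\bar x)\ge1/(kg\hat\theta)$. Finally $\|(\bar x,1)\|=\|\hat u\|/\hat\theta\le1/\hat\theta$, and therefore $\gamma(\bar x)\le kg$. ∎

The idea of extracting information from the symmetry of the phase-I output is due to Renegar [9] and is also used in [3], as is the test point $\breve u$. Inclusion (14) is the conic form of the familiar fact that every slack at the analytic center of a polytope is a definite fraction of its maximum. Homogenization estimates related to (13) occur in [4], and the symmetry function is studied in [1].

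## 4 Complexity of Finding an $\epsilon$-optimal Point

Let $\bar x\in\operatorname{int}P$ satisfy $A\bar x=b$. Following [3], define

$$s_2:=\max\{c^Tv\mid Av=0,\ \|v\|_H\le1\},\qquad\bar s:=\frac{6\vartheta_B+1}{\sqrt2}\,s_2,$$

$$S_2:=\{x\in P\mid Ax=b,\ c^Tx\le c^T\bar x+\bar s\}.$$

By (10), $s_2\le\tilde s\le(3\vartheta_B+1)s_2$. Since $3\vartheta_B+1\le(6\vartheta_B+1)/\sqrt2\le5\vartheta_B$, it follows that

$$\tilde s\le\bar s\le5\vartheta_B\tilde s. \tag{15}$$

If $\bar s=0$, then $\tilde s=0$ and every feasible point is optimal.

**Algorithm OPT** [3]. If $\bar s=0$, return $\bar x$. Otherwise run the barrier method in optimization mode from $\bar x$ to minimize $c^Tx$ over $S_2$ to accuracy $\epsilon$. Use the barrier $F_P(x)-\ln(c^T\bar x+\bar s-c^Tx)$, whose parameter is $\vartheta_P+1$.

All the quantities needed in (6) are controlled by the single number

$$N:=\big(\gamma(\bar x)+D_\epsilon+5\vartheta_B\big)\max\Big\{\frac{\tilde s}\epsilon,1\Big\}.$$

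**Lemma 4.1.** *Suppose that $D_\epsilon<\infty$ and $\bar s>0$. Then $S_2$ is compact, $\bar x\in\operatorname{relint}S_2$, the range $R$ of $c^Tx$ on $S_2$ is at most $N\epsilon$, and*

$$\operatorname{sym}(\bar x,S_2)\ge\frac1{3N^3}.$$

We first deduce the complexity bound and then prove the lemma.

**Theorem 4.1.** *Suppose that Assumption A holds and $D_\epsilon<\infty$. Started at the output of FEAS, OPT returns an $\epsilon$-optimal solution of $G_P$ within*

$$O\left(\sqrt{\vartheta_P}\,\ln\Big(g+D_\epsilon+\vartheta_P+\vartheta_B+\max\Big\{\frac{\tilde s}\epsilon,1\Big\}\Big)\right)$$

*Newton iterations. Started at any other feasible $\bar x\in\operatorname{int}P$, it obeys the same bound with $\gamma(\bar x)$ in place of $g$.*

**Proof of Theorem 4.1:** We may assume $\bar s>0$. The minimum of $c^Tx$ over $S_2$ is $z^*$, so the output is $\epsilon$-optimal for $G_P$. By (6) and Lemma 4.1, the number of iterations is $O(\sqrt{\vartheta_P}\ln(\vartheta_P+N))$. This is the stated bound with $\gamma(\bar x)$ in place of $g$. For the output of FEAS, Lemma 3.1 gives $\gamma(\bar x)=O((\vartheta_P+\vartheta_B)g)$. ∎

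**Proof of Lemma 4.1:** The $\epsilon$-optimal set is nonempty and compact, so $G_P$ has an optimal solution $x^*$, and $\|\bar x-x^*\|\le\gamma(\bar x)+D_\epsilon$. For $x\in S_2$, (3) and (15) give

$$0\le c^Tx-z^*\le c^T(\bar x-x^*)+\bar s\le\tilde s\big(\gamma(\bar x)+D_\epsilon+5\vartheta_B\big)\le N\epsilon.$$

Hence $R\le N\epsilon$. Since $N\ge1$, it also follows that $y:=x^*+(x-x^*)/N$ is $\epsilon$-optimal. Thus $\|y-x^*\|\le2D_\epsilon$, and

$$\|x-\bar x\|\le N\|y-x^*\|+\|x^*-\bar x\|\le2ND_\epsilon+\gamma(\bar x)+D_\epsilon\le3N^2.$$

In particular, $S_2$ is compact.

Conversely, let $Av=0$ and $\|v\|\le1/N$. Since $1/N\le1/\gamma(\bar x)\le\rho(\bar x)\le1$, we have $\bar x+v\in P$ and $c^Tv\le\tilde s\le\bar s$. So $\bar x+v\in S_2$. Now apply (5) with $r=1/N$ and $r'=3N^2$. ∎

Adding the bounds of Theorems 3.1 and 4.1 proves the Main Theorem.

Contraction toward $x^*$ is a standard convexity device. It is applied to a single point in Lemma 4.3 of [3], whereas we apply it to all of $S_2$. See [2] for related results on the size of level sets.

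## 5 On the Choice of Norm

Section 5.1 of [3] removes $\vartheta_B$ from (4) by choosing norms built from $P$, and the measures are then taken in those norms. Inequality (10) shows that, for any given norm, $\vartheta_B$ can be removed from the square root while the measures stay in that norm.

**Corollary 5.1.** *Suppose that Assumption A holds and $D_\epsilon<\infty$. Run FEAS and OPT with the norm $\|\cdot\|_H$ and the barrier $-\ln(1-v^THv)$ for its unit ball. Then (4) holds with $\sqrt{\vartheta_P}$ in place of $\sqrt{\vartheta_P+\vartheta_B}$, where all quantities in the logarithm refer to the original norm.*

**Proof:** The new barrier has parameter 1. By (10), the change of norm multiplies $g$, $D_\epsilon$ and $\|x^0-x^r\|$ by at most $3\vartheta_B+1$, and it does not increase $1/\rho(x^0)$ or $\tilde s$. Apply the Main Theorem in the new norm. ∎
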